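\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\be}{\bm\epsilon}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Lg}{\mathcal L}
\newcommand{\Le}{\widehat{\mathcal L}}
\newcommand{\post}{\hat\rho}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\title{\bf Limits of PAC-Bayesian Bounds for Linear Regression\\ with Dependent Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

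\begin{abstract}
Shalaeva et al.\ state a PAC-Bayesian bound for linear regression with dependent Gaussian inputs, in which the dependence enters only through a covariance matrix. We determine what can be guaranteed from such low-order information, even when any $2m$ observations are exactly independent. First, we construct $c_m d^{1+1/m}$ standard Gaussian vectors in $\R^d$ that are $2m$-wise independent and lie in a hyperplane with probability $0.99$. This number is optimal up to the constant $c_m$. Second, we find the worst-case generalization gap and the minimax excess loss, up to constants depending on $m$. The gap is $\min\{1,(d^{1+1/m}/n)^{1/2}\}$, and it is reached by posteriors whose Kullback-Leibler divergence is only $O(\ln n)$. Below the threshold $d^{1+1/m}$, running $m$ steps of gradient descent is minimax optimal.
\end{abstract}

\section{Introduction}

A generalization bound turns a training error into a statement about future data, and it is only as reliable as its hypotheses on those data. The usual hypothesis is that the whole sample is independent. For time series and other dependent data, one would like to replace it by properties of a few observations at a time, such as covariances.

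PAC-Bayesian theory \cite{mcallester} looks well suited to this task, because its change of measure does not use independence. Building on Germain et al.\ \cite{germain}, Shalaeva et al.\ \cite{shalaeva} sharpened the PAC-Bayesian bound for Gaussian linear regression and extended it to dependent inputs. The extension is stated for inputs with Gaussian marginals. It sees their dependence only through the smallest eigenvalue of their joint covariance matrix. Its proof, however, treats the whole sample as jointly Gaussian.

We determine how far such a bound can go without a hypothesis on the whole joint law. We grant much more than the right covariances: any $2m$ observations are independent and Gaussian, for a fixed $m\ge1$. We show that regression in dimension $d$ then needs order $d^{1+1/m}$ observations instead of $d$. In particular, pairwise independent data need order $d^2$, and no fixed order of independence restores the i.i.d.\ guarantees. Matching upper and lower bounds for the generalization gap and the excess loss are given in Section~\ref{sec:bounds}.

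The upper bounds follow from the classical trace method, which Alon and Nussboim \cite{alonnussboim} applied to random graphs with limited independence. Our contribution is the construction in Section~\ref{sec:construction}. It shows that for Gaussian inputs this method is optimal at every even order, both for the number of outlying eigenvalues and for their size.

\section{PAC-Bayesian Learning under Limited Independence}

We observe $(\bX_i,\bY_i)\in\R^d\times\R$ for $i=1,\dots,n$, where $\bY_i=w^*\cdot\bX_i+\be_i$. The generalization loss and the empirical loss of $w\in\R^d$ are
\[
\Lg(w)=\E(\bY_1-w\cdot\bX_1)^2,\qquad \Le(w)=\frac1n\sum_{i=1}^n(\bY_i-w\cdot\bX_i)^2 .
\]

\paragraph{PAC-Bayes.}
A prior $\pi$ on $\R^d$ is fixed in advance, and a learning algorithm returns a posterior $\post$. A PAC-Bayesian bound controls the gap $\mathbb E_{w\sim\post}[\Lg(w)-\Le(w)]$ in terms of $\KL(\post\|\pi)$. The Gibbs posterior at temperature $\lambda$ minimizes $\lambda\,\mathbb E_{\post}\Le+\KL(\post\|\pi)$.

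\paragraph{Dependent data.}
Random variables are \emph{$k$-wise independent} if any $k$ of them are independent. The first assumption below is the one made in \cite{shalaeva} for dependent data. The second is the one we study.

\begin{assumption}\label{as:source}
Each $\bX_i$ has law $\Nc(0,Q_x)$ with $Q_x$ positive definite, and the $\be_i$ are independent with law $\Nc(0,\sigma^2)$.
\end{assumption}

\begin{assumption}\label{as:kwise}
The vectors $(\bX_i,\be_i/\sigma)$ have law $\Nc(0,I_{d+1})$ and are $2m$-wise independent.
\end{assumption}

Under Assumption~\ref{as:kwise}, $\Lg(w)=\|w-w^*\|^2+\sigma^2$. In all our lower bounds the noise is i.i.d.\ and independent of the inputs, so both assumptions hold.

\begin{notation}
The integer $m\ge1$ is fixed. The letters $c,C$ denote positive constants that depend only on $m$ and may change from line to line, and $\asymp$ means equality up to such constants. For a matrix, $\|\cdot\|$ is the operator norm.
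\end{notation}

\paragraph{The trace method.}
By \cite[Theorem II.13]{davidson}, if $Z$ is an $n\times p$ standard Gaussian matrix and $x>0$, then
\begin{equation}\label{eq:ds}
\Pp\Big(\big|\,\|Zu\|-\sqrt n\,\big|\le\sqrt p+x\ \text{ for all unit }u\Big)\ge1-2e^{-x^2/2}.
\end{equation}
Let $n\ge d$, and let $I_{d+1}+\widetilde A$ be the empirical second moment matrix of the vectors $(\bX_i,\be_i/\sigma)$. Integrating Eq.~\eqref{eq:ds} gives
\begin{equation}\label{eq:iid}
\E\|\widetilde A\|^j\le C(d/n)^{j/2}\quad(j\le 2m)\qquad\text{for i.i.d.\ data.}
\end{equation}
Now $\tr\widetilde A^{2m}$ is a sum of terms that each involve at most $2m$ observations. Its expectation under Assumption~\ref{as:kwise} is therefore the same as for i.i.d.\ data, and
\begin{equation}\label{eq:trace}
\E\tr\widetilde A^{2m}\le C\,d\,(d/n)^m .
\end{equation}

\section{Bounds for Linear Regression}\label{sec:bounds}

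\subsection{Previous theorem}

\begin{thm}[Shalaeva et al.\ {\cite[Section 4.2]{shalaeva}}]\label{thm:prev}
Let Assumption~\ref{as:source} hold, with inputs that are jointly Gaussian and independent of the noise. Let $\rho_n>0$ be the smallest eigenvalue of the covariance matrix of $(\bX_1,\dots,\bX_n)$, and put $\rho_{n,w}=\rho_n\|w-w^*\|^2+\sigma^2$. For any prior $\pi$, $\lambda>0$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every posterior satisfies
\begin{equation}\label{eq:prev}
\mathbb E_{\post}[\Lg-\Le]\le\frac1\lambda\Big[\KL(\post\|\pi)+\ln\frac1\delta+\ln\mathbb E_{w\sim\pi}\,e^{2\lambda^2\Lg(w)\rho_{n,w}/n+\lambda(\Lg(w)-\rho_{n,w})}\Big].
\end{equation}
\end{thm}

The statement in \cite{shalaeva} mentions only Assumption~\ref{as:source}. We have added the two hypotheses that its proof uses. Some addition is needed: one standard Gaussian vector multiplied by $n$ independent signs gives a sample of rank one with $\rho_n=1$. That example is exposed by the law of any pair of inputs, so one may still hope that a condition on pairs, or on $2m$-tuples, is enough. The next results say exactly what such a condition can give.

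\subsection{Optimal theorems}

Our main result is the following family of examples.

\begin{thm}\label{thm:main}
There is $c_*>0$, depending only on $m$, with the following property. Let $n\ge d$ and $1\le\kappa\le c_*d$ be integers, let $\theta\in(0,1]$, and suppose that
\begin{equation}\label{eq:budget}
\kappa\,\theta^{2m}\le c_*\,d\,(d/n)^m .
\end{equation}
Then there are $2m$-wise independent vectors $\bX_1,\dots,\bX_n\sim\Nc(0,I_d)$ such that, with probability at least $0.99$, some subspace $E$ of dimension $\kappa$ satisfies
\begin{equation}\label{eq:event}
\frac1n\sum_{i=1}^n(u\cdot\bX_i)^2=(1-\theta)\|u\|^2\qquad\text{for all }u\in E .
\end{equation}
If $\kappa=1$ and $\theta\le1/2$, we can also require $E$ to be spanned by an element of a non-random set $\mathcal W$ of at most $n^C$ unit vectors.
\end{thm}

For $\theta=\kappa=1$, the sample lies in a hyperplane as long as $n\le c\,d^{1+1/m}$. Condition~\eqref{eq:budget} is necessary up to the constant. Indeed, Eq.~\eqref{eq:event} forces $\kappa$ eigenvalues of $\widetilde A$ to be at most $-\theta$, so $\tr\widetilde A^{2m}\ge\kappa\theta^{2m}$, and Eq.~\eqref{eq:trace} applies.

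We prove Theorem~\ref{thm:main} in Section~\ref{sec:construction}. Its first consequence concerns the generalization gap.

\begin{thm}\label{thm:gap}
Let $n\ge d\ge C$ and $\varepsilon=(d^{1+1/m}/n)^{1/2}$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:kwise}, with probability at least $1-\delta$, every posterior satisfies
\[
\mathbb E_{\post}\,|\Lg-\Le|\le C\,\delta^{-1/(2m)}\,\varepsilon\;\mathbb E_{\post}\,\Lg .
\]
\item[(b)] Let $w^*=0$ and $\sigma=1$. There are a law satisfying Assumptions~\ref{as:source} and~\ref{as:kwise} and a prior $\pi$, uniform on at most $n^C$ unit vectors, such that with probability at least $0.9$ some point mass $\post$ satisfies
\[
\KL(\post\|\pi)\le C\ln n,\qquad \mathbb E_{\post}\,\Lg=2,\qquad \mathbb E_{\post}[\Lg-\Le]\ge c\min\{1,\varepsilon\}.
\]
\end{itemize}
\end{thm}

\begin{proof}
(a) With $z=(w^*-w,\sigma)$ we have $\Le(w)-\Lg(w)=z^T\widetilde Az$ and $\|z\|^2=\Lg(w)$. Since $\|\widetilde A\|^{2m}\le\tr\widetilde A^{2m}$, the claim follows from Eq.~\eqref{eq:trace} and Markov's inequality.

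(b) Apply Theorem~\ref{thm:main} with $\kappa=1$ and $\theta=c\min\{1,\varepsilon\}$, and let $\pi$ be uniform on $\mathcal W$. Condition on inputs for which some $u\in\mathcal W$ satisfies Eq.~\eqref{eq:event}. Then $\Lg(u)=2$, while
\[
\Le(u)=1-\theta+\frac1n\sum_i\be_i^2-\frac2n\sum_i\be_i\,(u\cdot\bX_i)
\]
has mean $2-\theta$ and variance at most $6/n$. As $n\theta^2\ge cd$ is large, Chebyshev's inequality gives $\Lg(u)-\Le(u)\ge\theta/2$ with conditional probability at least $0.99$. Take $\post$ to be the point mass at $u$.
\end{proof}

The second consequence applies to every learning algorithm. Let $\mathcal R$ be the infimum of the numbers $x$ for which some algorithm achieves
\[
\Pp\big(\mathbb E_{\post}\,\Lg-\sigma^2\le x\big)\ge3/4
\]
for every $\|w^*\|\le B$ and every law satisfying Assumption~\ref{as:kwise}.

\begin{thm}\label{thm:minimax}
Let $n\ge d\ge C$ and $B\ge\sigma>0$. Then
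\[
\mathcal R\asymp
\begin{cases}
\sigma^2\,\dfrac dn+B^2\Big(\dfrac dn\Big)^m&\text{if }n\le c\,d^{1+1/m},\\[3mm]
\sigma^2\,\dfrac dn&\text{if }n\ge C\,d^{1+1/m}.
\end{cases}
\]
The first rate is attained by $m$ steps of gradient descent, and the second by least squares.
\end{thm}

\begin{proof}
\emph{Upper bounds.} Put $A=\frac1n\sum_i\bX_i\bX_i^T-I$ and $\xi=\frac1n\sum_i\be_i\bX_i$. Then $\|A\|\le\|\widetilde A\|$ and $\|\xi\|\le\sigma\|\widetilde A\|$. Let $w_0=0$ and $w_{j+1}=w_j-\frac12\nabla\Le(w_j)$. We have $w_{j+1}-w^*=-A(w_j-w^*)+\xi$, hence
\[
w_m-w^*=-(-A)^mw^*+\sum_{j=0}^{m-1}(-A)^j\xi .
\]
The squared norm of this vector is a sum of terms that each involve at most $2m$ observations. Its expectation can thus be computed for i.i.d.\ data, and by Eq.~\eqref{eq:iid} it is at most $C(B^2(d/n)^m+\sigma^2d/n)$. Markov's inequality gives the first upper bound.

If $n\ge Cd^{1+1/m}$, then $\|A\|\le1/2$ with probability at least $7/8$, by Eq.~\eqref{eq:trace}. On this event the error $(I+A)^{-1}\xi$ of least squares has norm at most $2\|\xi\|$. Since $\E\|\xi\|^2=\sigma^2d/n$, the second upper bound follows.

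\emph{Lower bounds.} By Jensen's inequality we may replace $\post$ by its mean $\hat w$. Draw $w^*\sim\Nc(0,\frac{B^2}{2d}I)$ independently of the inputs and the noise. Then $\|w^*\|\le B$ with probability at least $0.99$. Given the data, $w^*$ is Gaussian with covariance
\[
\big(2dB^{-2}I+n\sigma^{-2}(I+A)\big)^{-1}.
\]
Suppose that, with probability at least $0.9$, this matrix has $j\ge1$ eigenvalues that are at least $y$. Anderson's inequality (a Gaussian measure gives a ball the most mass when the ball is centered at the mean) and the Chernoff bound yield
\[
\Pp\big(\|\hat w-w^*\|^2\le jy/50\big)\le0.1+\Pp(\chi_j^2\le j/50)\le0.1+(e/50)^{j/2}<0.99\cdot\tfrac34 .
\]
Hence $\mathcal R\ge jy/50$. We use this twice.

For i.i.d.\ inputs, $\tr(I+A)\le2d$ with probability at least $0.9$, and then at least half of the eigenvalues of $I+A$ are at most $4$. So we can take $j=\lceil d/2\rceil$ and $y=\sigma^2/(6n)$.

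If $n\le c_*^{1/m}d^{1+1/m}$, use the inputs of Theorem~\ref{thm:main} with $\theta=1$ and $\kappa=\lfloor c_*d(d/n)^m\rfloor\ge1$. Then $I+A$ vanishes on $E$, and we can take $j=\kappa$ and $y=B^2/(2d)$.
\end{proof}

Letting $B\to\infty$ shows that, without a bound on $w^*$, no algorithm has any finite guarantee when $n\le c\,d^{1+1/m}$. A constant factor more data gives the i.i.d.\ rate.

\begin{remark}[Time series]
The lower bounds of Theorem~\ref{thm:minimax} also hold for stationary time series. Concatenate independent copies of the example with $\theta=1$ and length $100n$, and shift the result by a uniform offset. The process is stationary and $2m$-wise independent. With probability at least $0.99$, the first $n$ inputs fall in a single copy and inherit its kernel.
\end{remark}

\subsection{Theorems comparison}

The example in Theorem~\ref{thm:gap}(b) has $Q_x=I$ and $\rho_n=1$. For $\lambda=\sqrt{n\ln n}$ and fixed $\delta$, the right-hand side of Eq.~\eqref{eq:prev} is therefore $O(\sqrt{\ln n/n})$. Yet the true gap is bounded below by a constant for all $d\le n\le d^{1+1/m}$. For large $n$ the same is true of the Gibbs posterior at this temperature, whose average empirical loss is at most $\min_{\mathcal W}\Le+\lambda^{-1}\ln|\mathcal W|$. Thus joint Gaussianity in Theorem~\ref{thm:prev} cannot be replaced by any condition on marginals of bounded order that i.i.d.\ Gaussian data satisfy. Multiplying the bound by powers of $\ln n$ or of the divergence does not help.

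The bounds of Alquier and Guedj \cite{alquier} use moments instead of exponential moments, and do remain valid under Assumption~\ref{as:kwise}. In the setting of Theorem~\ref{thm:gap}(b) they bound the gap by $C(|\mathcal W|/\delta)^{1/(2m)}n^{-1/2}$. Any example of this kind must therefore have $|\mathcal W|\ge c\min\{n^m,d^{m+1}\}$. When $n$ is polynomial in $d$, our value $\ln|\mathcal W|=O(\ln n)$ has the smallest possible order.

\section{Construction of the non i.i.d.\ inputs}\label{sec:construction}

We move some eigenvalues of a Wishart matrix while keeping its first $2m+1$ power sums fixed. This makes small sets of rows nearly independent. We then correct the law so that they become exactly independent.

We first work in dimension $2p$. Put
\[
k=2m,\quad r=2k,\quad q=8k^2,\quad\Lambda=5k^2,\qquad s=\sqrt{p/n},\quad t=\max\{1,\theta/s\},
\]
and assume, for a sufficiently small constant $c_0$, that
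\begin{equation}\label{eq:hyp}
s\le c_0,\qquad\kappa\,t^{2m}\le c_0\,p .
\end{equation}
In particular, $p\ge1/c_0$ and $n/p\ge1/c_0^2$ are as large as we wish.

\subsection{A perturbed Wishart ensemble}

Let $Z$ be an $n\times p$ standard Gaussian matrix, and let $a\in\R^p$ list the eigenvalues of $Z^TZ/n-I$ in increasing order.

\begin{lem}\label{lem:spectrum}
There is an event $\mathcal A$, determined by $a$ and of probability at least $1/2$, on which $\|a\|_\infty\le5s$, $|\sum_ia_i|\le1$, and the following holds. There are disjoint index sets $J_1,\dots,J_\kappa$ of size at most $Ct^{2m}$ and a vector $b=b(a)$, equal to $a$ outside these sets, such that for each $l$:
\begin{itemize}
\item[(i)] two entries of $b$ in $J_l$ equal $-\theta$ and $\theta$, and the others have absolute value at most $2s$;
\item[(ii)] $\sum_{i\in J_l}b_i^j=\sum_{i\in J_l}a_i^j$ for $j=1,\dots,2m+1$.
\end{itemize}
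\end{lem}

\begin{proof}
Fix disjoint closed intervals $I_0,\dots,I_{2m+1}\subset(-1,1)$ of positive length. By the theorem of Bai and Yin \cite{baiyin}, the empirical distribution of the numbers $a_i/s$ converges in probability to the semicircle law on $[-2,2]$ as $p\to\infty$ and $p/n\to0$. So there is $c_1>0$ such that, for small $c_0$, with probability at least $3/4$ every interval contains at least $c_1p$ of these numbers. By Eq.~\eqref{eq:ds}, $\|a\|_\infty\le5s$ except with probability $2e^{-p/2}$. Also $|\sum_ia_i|\le1$ except with probability $2s^2$, since this sum is centered with variance $2s^2$. Let $\mathcal A$ be the intersection of the three events.

Consider the map $P(z)=(\sum_iz_i^j)_{j=1}^{2m+1}$ on $\R^{2m+1}$. Its Jacobian determinant is a nonzero multiple of the Vandermonde determinant, so it does not vanish on the compact box $I_1\times\dots\times I_{2m+1}$. By the inverse function theorem, there is $r_0\in(0,1]$ such that for every $z$ in the box and every $\|y\|_\infty\le r_0$, some $z'\in[-2,2]^{2m+1}$ satisfies $P(z')=P(z)+y$. This $z'$ is unique up to order, so it can be chosen measurably.

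Let $N=\lceil4t^{2m}/r_0\rceil$. Form each $J_l$ from two indices with $a_i/s\in I_0$ and from $N$ disjoint $(2m+1)$-tuples of indices whose values $a_i/s$ give points of the box. By Eq.~\eqref{eq:hyp} there are enough indices for $\kappa$ disjoint sets. Replace the first two entries by $\pm\theta$. Their odd powers cancel, so each of the first $2m+1$ power sums of $a/s$ changes by at most $2+2t^{2m}\le4t^{2m}$. Move each of the $N$ tuples so as to cancel a fraction $1/N$ of this change.
\end{proof}

Outside $\mathcal A$, set $b=a$. Let $U$ be a uniformly distributed $n\times p$ matrix with orthonormal columns, $Z'$ an $n\times p$ standard Gaussian matrix, and $O$ a Haar orthogonal matrix of size $2p$. Take $a,U,Z',O$ independent. For $v\in[-1,\infty)^p$, define the $n\times2p$ matrix
\begin{equation}\label{eq:ensemble}
X_v=\big[\ \sqrt n\,U\diag(1+v)^{1/2}\ ,\ Z'\ \big]\,O .
\end{equation}
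By the singular value decomposition and rotation invariance, $X_a$ is a standard Gaussian matrix. The rows of $X_b$ are exchangeable. On $\mathcal A$ they satisfy Eq.~\eqref{eq:event}, with $E$ spanned by the vectors $O^Te_i$ for the $\kappa$ indices $i$ at which we set $b_i=-\theta$. The columns $Z'$ serve only to smooth the law.

\begin{prop}\label{prop:marginal}
Assume Eq.~\eqref{eq:hyp}. Let $\gamma=\Nc(0,I_{2p})$, and let $\mu$ be the law of the rows of $X_b$. The marginal of $\mu$ on $r$ rows has a density $\phi$ with respect to $\gamma^r$, and there are $g,h\ge0$ with
\begin{equation}\label{eq:approx}
|\phi-1|\le n^{-k/2}g+h,\qquad\|g\|_{L^q(\gamma^r)}\le C,\qquad\|h\|_{L^1(\gamma^r)}\le Cn^{-\Lambda}.
\end{equation}
If $\kappa=1$ and $\theta\le1/2$, there is also an exchangeable law satisfying Eq.~\eqref{eq:approx} under which, with probability at least $1/2$, Eq.~\eqref{eq:event} holds for the span of one of $n^{2\Lambda}$ fixed unit vectors.
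\end{prop}

The proof is in Appendix~\ref{app:marginal}. To see where the exponent comes from, take $\theta=1$. The first power sum that we do not control has order $2m+2$, and it changes by about $\kappa$. Its effect on the density is of order $\kappa p^{-(m+1)}$, which is at most $n^{-m}=n^{-k/2}$ by Eq.~\eqref{eq:hyp}.

\subsection{From approximate to exact independence}

An error of order $n^{-k/2}$ can be removed at a constant cost in probability, on any sample space.

\begin{lem}\label{lem:round}
Let $(\Omega,\gamma)$ be a standard probability space and $n\ge2k$. Let $\mu$ be an exchangeable law on $\Omega^n$ whose marginal on $2k$ coordinates satisfies Eq.~\eqref{eq:approx}. Then there is a law $\nu$ on $\Omega^n$, all of whose marginals on $k$ coordinates equal $\gamma^k$, such that
\[
\nu(\mathcal E)\ge c\,\big(\mu(\mathcal E)-Cn^{-k}\big)\qquad\text{for every event }\mathcal E .
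\]
The constants depend only on $k$ and on the constants in Eq.~\eqref{eq:approx}.
\end{lem}

The proof is in Appendix~\ref{app:round}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under Eq.~\eqref{eq:hyp}, Proposition~\ref{prop:marginal} and Lemma~\ref{lem:round} give $2m$-wise independent standard Gaussian vectors in $\R^{2p}$ for which the required subspace exists with probability at least some $c'>0$ depending only on $m$.

Choose a constant $L\ge c_0^{-2}$ with $(1-c')^L\le0.01$, and put $p=\lfloor d/(2L)\rfloor$. Then $s\le c_0$. If $c_*$ is small, then $d\ge1/c_*$ gives $p\ge d/(4L)$, and
\[
\kappa t^{2m}=\max\{\kappa,\ \kappa\theta^{2m}(n/p)^m\}\le c_*d\,(d/p)^m\le c_*(4L)^{m+1}p\le c_0p .
\]
So Eq.~\eqref{eq:hyp} holds. Fill $L$ disjoint blocks of $2p$ coordinates with independent copies of the construction, and fill the remaining coordinates with independent standard Gaussians. The resulting vectors have law $\Nc(0,I_d)$ and are $2m$-wise independent. With probability at least $0.99$, some block contains the required subspace. For the last assertion, let $\mathcal W$ be the union of the $L$ sets of $n^{2\Lambda}$ unit vectors.
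\end{proof}

\subsection{Related works}

For i.i.d.\ inputs, a fourth moment condition already gives a lower bound on the sample covariance once $n$ is of order $d$, as Oliveira \cite{oliveira} showed by a PAC-Bayesian argument; see also Mourtada \cite{mourtada}. Theorem~\ref{thm:main} shows that independence cannot be limited to a fixed order in the way that moments can. Bresler et al.\ \cite{bresler} prove lower bounds for regression on Markov chains in terms of the mixing time. Upper bounds for mixing data \cite{ziemann} and PAC-Bayesian bounds for linear systems \cite{petreczky} make hypotheses on the whole process, so they are compatible with our results. We know of no earlier lower bound that is superlinear in $d$ for $k$-wise independent Gaussian inputs.

Several ideas in the proofs come from earlier work. Alon, Goldreich and Mansour \cite{agm} studied the correction of almost $k$-wise independent bits. O'Donnell and Zhao \cite{odonnellzhao} obtained the sharp factor $n^{k/2}$ for even $k$ by duality and hypercontractivity. Lemma~\ref{lem:round} follows their strategy. On a general space, however, the $L^1$ and $L^2$ norms of sums of functions of $k$ coordinates are not comparable. We use instead a truncation and a square function inequality of the kind proved by Bourgain \cite{bourgain}. Moment matching is a standard source of $k$-wise independent laws \cite{bgp} and of laws with a hidden direction \cite{dks}. Proposition~\ref{prop:marginal} uses Lindeberg's replacement method, and its last part uses Wyner's soft covering argument \cite{wyner}.

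\section{Conclusion}

When only the marginals of order $2m$ are known to be those of an i.i.d.\ Gaussian sample, linear regression has sample complexity $d^{1+1/m}$. In the worst case, a Kullback-Leibler divergence of order $\ln n$ then gives no advantage over uniform convergence. A bound such as Eq.~\eqref{eq:prev} must therefore use more of the joint law.

Our results are sharp for fixed $m$ and fixed confidence. For independence of odd order $2m+1$, they place the sample complexity between $d^{1+1/(m+1)}$ and $d^{1+1/m}$, and we leave its exact order open. The correction in Lemma~\ref{lem:round} is an existence argument, so it also remains to find an efficient sampler.

\appendix
\section{Mathematical details}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

In this proof, expectations and norms refer to products of $\gamma$. By averaging over permutations, we may assume that $g$ and $h$ are symmetric. Put $\Phi=g^q+n^\Lambda h$, so that $\E\Phi\le C$. For $S\subset\{1,\dots,n\}$ with $|S|\le2k$, define $\Phi_S(x_S)$ by inserting $x_S$ into $\Phi$ and integrating out the other arguments. Define $\phi_S,g_S,h_S$ in the same way. Then $|\phi_S-1|\le n^{-k/2}g_S+h_S$.

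\paragraph{Step 1: truncation.}
Call $x_S$ \emph{bad} if $1\le|S|\le k$ and $\Phi_S(x_S)>n^{4k|S|}$. Call a tuple \emph{clean} if none of its subtuples, itself included, is bad. Let $\mu'$ be the restriction of $\mu$ to the clean points of $\Omega^n$, and let $\phi'_S$ be its marginal densities.

Fix a clean $x_S$ with $|S|\le k$. For $S'\supset S$ with $|S'|\le2k$, Jensen's inequality gives
\begin{equation}\label{eq:clean}
\|g_{S'}(x_S,\cdot)\|_2\le\Phi_S(x_S)^{1/q}\le\begin{cases}C,&S=\emptyset,\\ \sqrt n,&S\ne\emptyset,\end{cases}
\qquad\|h_{S'}(x_S,\cdot)\|_1\le Cn^{4k^2-\Lambda}\le Cn^{-2k}.
\end{equation}
Let $T\not\subset S$ and $|T|\le k$. Since $x_{S\cap T}$ is not bad, Markov's inequality gives
\begin{equation}\label{eq:bad}
\gamma^{T\setminus S}(x_T\text{ is bad})\le\Phi_{S\cap T}(x_{S\cap T})\,n^{-4k|T|}\le Cn^{-4k}.
\end{equation}
By Eqs.~\eqref{eq:clean} and \eqref{eq:bad} and the Cauchy-Schwarz inequality,
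\[
\int\phi_{S\cup T}\,\mathbf 1\{x_T\text{ is bad}\}\,d\gamma^{T\setminus S}\le Cn^{-4k}+Cn^{-k/2}\,n^{1/2}\,n^{-2k}+Cn^{-2k}\le Cn^{-2k}.
\]
There are at most $n^k$ such sets $T$, so $0\le\phi_S(x_S)-\phi'_S(x_S)\le Cn^{-k}$. For $S=\emptyset$ this says that $\mu'$ has mass at least $1-Cn^{-k}$. For all $|S|\le k$ we obtain
\begin{equation}\label{eq:trunc}
|\phi'_S-1|\le n^{-k/2}g_S+Cn^{-k}\ \text{ on clean tuples},\qquad\phi'_S=0\ \text{ elsewhere}.
\end{equation}
In particular $0\le\phi'_S\le C$, by Eq.~\eqref{eq:clean}.

\paragraph{Step 2: Hoeffding components.}
For $|T|\le k$, let $\psi_T=\sum_{S\subset T}(-1)^{|T\setminus S|}\phi'_S$. We claim that for $J\subset T$ and $V=T\setminus J$,
\begin{equation}\label{eq:mixed}
\|\psi_T(x_J,\cdot)\|_{L^2(\gamma^V)}\le Cn^{-|V|/2}\qquad\text{for almost all }x_J .
\end{equation}
For $V=\emptyset$ this follows from boundedness. Otherwise, let $\Pi_V=\prod_{i\in V}(\mathrm{Id}-\E_i)$, where $\E_i$ integrates out $x_i$. This is an orthogonal projection of $L^2(\gamma^V)$ that kills constants, and
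\[
\psi_T=\sum_{I\subset J}(-1)^{|J\setminus I|}\,\Pi_V\phi'_{I\cup V}.
\]
If $x_I$ is not clean, its term vanishes. If $x_I$ is clean, Eq.~\eqref{eq:bad} shows that $x_{I\cup V}$ is clean outside a set of $\gamma^V$-measure $Cn^{-4k}$. By Eq.~\eqref{eq:trunc}, the term then has norm at most
\[
\|\phi'_{I\cup V}(x_I,\cdot)-1\|_2\le n^{-k/2}\|g_{I\cup V}(x_I,\cdot)\|_2+Cn^{-k}.
\]
By Eq.~\eqref{eq:clean}, this is at most $Cn^{-k/2}$ if $I=\emptyset$. It is at most $Cn^{-(k-1)/2}$ if $I\ne\emptyset$, and in that case $|V|\le k-1$. This proves Eq.~\eqref{eq:mixed}.

Put $R=\sum_{|T|\le k}\psi_T^2$. For every $|S|\le k$, Eq.~\eqref{eq:mixed} gives
\begin{equation}\label{eq:R}
\E[R\mid x_S]\le C\sum_{|T|\le k}n^{-|T\setminus S|}\le M,
\end{equation}
where $M$ is a constant.

\paragraph{Step 3: a square function inequality.}
Let $F$ be a sum of bounded functions of at most $k$ coordinates. Write its Hoeffding decomposition $F=\sum_{|S|\le k}f_S(x_S)$, where $\E_if_S=0$ for $i\in S$. We claim that
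\begin{equation}\label{eq:square}
\E\Big(\sum_Sf_S^2\Big)^{1/2}\le C\|F\|_1 .
\end{equation}
For $\xi\in\R^n$, put $F_\xi=\sum_Sf_S\prod_{i\in S}\xi_i$. If $\xi\in\{0,1\}^n$, then $F_\xi$ is a conditional expectation of $F$, so $\|F_\xi\|_1\le\|F\|_1$. By multilinearity and convexity, the same bound holds for $\xi\in[0,1]^n$.

Let $\xi'\in\{-1,1\}^n$. The point $\xi(y)=\frac{1-y}2\mathbf 1+y\xi'$ lies in $[0,1]^n$ for $0\le y\le1/3$, and $F_{\xi(y)}$ is a polynomial in $y$ of degree at most $k$. Lagrange interpolation at $k+1$ fixed points of $[0,1/3]$, evaluated at $y=1$, gives $\|F_{\xi'}\|_1\le C\|F\|_1$. Finally, a polynomial $P$ of degree at most $k$ in independent uniform signs satisfies $\|P\|_2\le e^k\|P\|_1$ \cite[Theorem 9.22]{odonnell}. Apply this to $\xi'\mapsto F_{\xi'}(x)$ and integrate over $x$ to get Eq.~\eqref{eq:square}.

\paragraph{Step 4: duality.}
We have $\int f_S\,d\mu'=\E[f_S\phi'_S]=\E[f_S\psi_S]$. By Eq.~\eqref{eq:R}, the event $\{R\le2M\}$ has conditional probability at least $1/2$ given $x_S$. Therefore
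\[
\Big|\int F\,d\mu'\Big|\le2\,\E\Big[\mathbf 1\{R\le2M\}\sum_S|f_S\psi_S|\Big]\le2\sqrt{2M}\;\E\Big(\sum_Sf_S^2\Big)^{1/2}\le C_1\|F\|_1 .
\]
By the Hahn-Banach theorem, there is a function $\eta$ with $\|\eta\|_\infty\le C_1$ and $\E[\eta F]=\int F\,d\mu'$ for all such $F$. Define
\[
\nu=(1-\eta/C_1)\,\gamma^n+\mu'/C_1 .
\]
Then $\nu\ge\mu'/C_1\ge0$, and $\int F\,d\nu=\E F$ for all such $F$. So $\nu$ is a probability measure with the required marginals, and $\nu(\mathcal E)\ge(\mu(\mathcal E)-Cn^{-k})/C_1$. \qed

\subsection{Three estimates on Gaussian and orthogonal matrices}

We assume Eq.~\eqref{eq:hyp}, and put $D=(2m+2)(\Lambda+1)$. Let $H$ be the first $r$ rows of $\sqrt n\,U$. Let $\omega_N$ be the Wishart density, that is, the density of $ZZ^T$ for an $r\times N$ standard Gaussian matrix $Z$. We view it as a function on the symmetric $r\times r$ matrices that vanishes outside the positive definite cone.

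\begin{lem}\label{lem:stiefel}
The law of $H$ is at most $2^{r(r+1)/2}$ times the standard Gaussian law on $\R^{r\times p}$.
\end{lem}

\begin{proof}
Let $p'=p+r+1\le n/2$, and let $y_1,\dots,y_r$ be the eigenvalues of $HH^T$. By the classical formula for a corner of a Haar orthogonal matrix (see \cite{del}), the ratio of the two densities is
\[
\prod_{j=1}^r\Big[\Big(\frac2n\Big)^{p/2}\frac{\Gamma((n-j+1)/2)}{\Gamma((n-p-j+1)/2)}\Big]\Big[\Big(1-\frac{y_j}n\Big)_+^{(n-p')/2}e^{y_j/2}\Big].
\]
Put $I(x)=-\frac12\int_0^x\ln(1-y/n)\,dy=\frac{n-x}2\ln(1-\frac xn)+\frac x2$. Since $(\ln\Gamma)'(x)\le\ln x$, the first bracket is at most $e^{-I(p)}$. The second is largest at $y_j=p'$, where it equals $e^{I(p')}$. Finally, $I(p')-I(p)\le\frac{r+1}2\ln2$.
\end{proof}

\begin{lem}\label{lem:score}
The function $\omega_p$ is $D$ times continuously differentiable. If $W$ has density $\omega_p$ and $|\alpha|\le D$, then $(\partial^\alpha\omega_p/\omega_p)(W)$ has $L^{2q}$ norm at most $Cp^{-|\alpha|/2}$. In particular, $\int|\partial^\alpha\omega_p|\le Cp^{-|\alpha|/2}$.
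\end{lem}

\begin{proof}
On the cone, $\ln\omega_p(W)=\frac{p-r-1}2\ln\det W-\frac12\tr W+\text{const}$. For large $p$, all derivatives of $\omega_p$ up to order $D$ vanish on the boundary of the cone. The first derivatives of $\ln\omega_p$ are bounded by $C\|W^{-1}\|(\|W-pI\|+1)$, and those of order $j\ge2$ by $Cp\|W^{-1}\|^j$.

Any fixed moment of $\|W-pI\|/\sqrt p$ is bounded. For large $p$ the same holds for $p\|W^{-1}\|$, because $\|W^{-1}\|\le\tr W^{-1}$ and $1/(W^{-1})_{ii}\sim\chi^2_{p-r+1}$. So a derivative of $\ln\omega_p$ of order $j\ge1$ has $L^{2qD}$ norm at most $Cp^{-j/2}$. The ratio $\partial^\alpha\omega_p/\omega_p$ is a sum of products of such derivatives, of total order $|\alpha|$. H\"older's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:dom}
Let $N\in\{2p-1,2p\}$, and let $v\in[-1,1]^N$ satisfy $|\sum_iv_i|\le2$ and $\|v\|\le5s\sqrt p$. Let $Z$ be an $r\times N$ standard Gaussian matrix. Then the law of $Z\diag(1+v)Z^T$ equals $\varphi\,\omega_N+\beta$, where $\varphi\ge0$, $\int\varphi^{2q}\omega_N\le C$, and $\beta$ is a nonnegative measure of mass at most $Cn^{-2\Lambda}$.
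\end{lem}

\begin{proof}
Write $Z=W^{1/2}V$, where $W$ has density $\omega_N$ and $V$ is an independent uniform matrix with orthonormal rows. Put $M=I+V\diag(v)V^T$. Our matrix is $W^{1/2}MW^{1/2}$. It has the same eigenvalues as $M^{1/2}WM^{1/2}$, and both laws are invariant under orthogonal conjugation. Hence the two laws coincide.

Given $M$, the matrix $M^{1/2}WM^{1/2}$ is distributed as a sum of $N$ outer products of independent $\Nc(0,M)$ vectors. Let $\varphi_M$ be its density with respect to $\omega_N$. If $M$ has eigenvalues $1+x_j$ with $|x_j|\le1/(4q)$, Jensen's inequality and a Gaussian integral give
\begin{equation}\label{eq:renyi}
\int\varphi_M^{2q}\,\omega_N\le\prod_{j=1}^r\big[(1+x_j)^{2q-1}(1-(2q-1)x_j)\big]^{-N/2}\le e^{C_2N\|M-I\|^2}.
\end{equation}

For a fixed unit vector $z$, the variable $z^T(M-I)z$ has the law of $\sum_iv_i\xi_i^2/\sum_i\xi_i^2$, with $\xi_i$ independent standard Gaussians. Apply Bernstein's inequality to $\sum_i(\pm v_i-x)\xi_i^2$. For $4/N\le x\le1$, this sum has mean at most $-Nx/2$. Its coefficients are bounded by $2$, and their squares sum to at most $50Ns^2+2Nx^2$. With a $1/4$-net of the unit sphere of $\R^r$, we get
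\[
\Pp(\|M-I\|>x)\le C\exp\big(-c_2N\min\{x^2/s^2,\,x\}\big),\qquad 8/N\le x\le1 .
\]
Put $x_0=\min\{1/(4q),\,c_2/(2C_2)\}$. For small $c_0$ we have $s^2\le x_0$, and then $\Pp(\|M-I\|>x)\le Ce^{-2C_2Nx^2}$ for all $0\le x\le x_0$. Let $\varphi=\E[\varphi_M\mathbf 1\{\|M-I\|\le x_0\}]$. Jensen's inequality, Eq.~\eqref{eq:renyi} and this tail bound give $\int\varphi^{2q}\omega_N\le C$.

The remaining mass is $\Pp(\|M-I\|>x_0)$. It is zero if $5p/\sqrt n\le x_0$, since $\|M-I\|\le\|v\|\le5p/\sqrt n$. Otherwise $N\ge c\sqrt n$, and it is at most $Ce^{-cN}\le Cn^{-2\Lambda}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:marginal}}\label{app:marginal}

\paragraph{Step 1: reduction to one replacement.}
Let $x$ be the first $r$ rows of $X_v$. By Eq.~\eqref{eq:ensemble}, $xx^T=H\diag(1+v)H^T+W$, where $W$ is independent of $H$ and has density $\omega_p$. So $xx^T$ has density
\[
f_v(G)=\E\,\omega_p\big(G-H\diag(1+v)H^T\big).
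\]
The law of $x$ is invariant under right rotations. Its density with respect to $\gamma^r$ is therefore $\phi_v(x)=f_v(xx^T)/\omega_{2p}(xx^T)$. Since $X_a$ is Gaussian, $\phi_a$ averages to $1$ over $a$, and
\[
\phi-1=\E_a\big[(\phi_b-\phi_a)\mathbf 1_{\mathcal A}\big].
\]

Fix $a$ in $\mathcal A$, and pass from $a$ to $b$ by changing the sets $J_1,\dots,J_\kappa$ one at a time. Let $v,v'$ be two consecutive vectors, which differ only on $J=J_l$. By Minkowski's inequality, it suffices to find $g_l,h_l\ge0$ with
\begin{equation}\label{eq:swap}
|f_v-f_{v'}|\le\kappa^{-1}\big(n^{-m}g_l\,\omega_{2p}+h_l\big),\qquad\int g_l^q\,\omega_{2p}\le C,\qquad\int h_l\le Cn^{-\Lambda}.
\end{equation}

\paragraph{Step 2: power sums.}
The vectors $v$ and $v'$ have the same mean over $J$. Obtain $\bar v$ by replacing the entries in $J$ by this mean. By Lemma~\ref{lem:spectrum},
\begin{equation}\label{eq:vbar}
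\bar v\in[-1,1]^p,\qquad\Big|\sum_i\bar v_i\Big|\le1,\qquad\|\bar v\|\le\|a\|\le5s\sqrt p .
\end{equation}
Put $z=v-\bar v$, $z'=v'-\bar v$, and $\tau_j(z)=p^{-j/2}\sum_{i\in J}z_i^j$. Then $\tau_1=0$, and $\tau_j(z)=\tau_j(z')$ for $j\le2m+1$.

Each of $z,z'$ has at most $Ct^{2m}$ nonzero entries. Two of them are bounded by $6ts$, and the others by $10s$. Thus $|\tau_j|\le Cn^{-j/2}(t^j+t^{2m})$ for $j\le D$. We also have $t^2\le n/p$ and $t^{2m}\le p/\kappa$, hence $t^{2m+2}\le n/\kappa$. For both $z$ and $z'$, it follows that
\begin{align}
|\tau_j|&\le\tau_2^{j/2}\le C(t^{2m}/n)^{j/2}\le Cn^{-j/(2m+2)}&&(2\le j\le D),\label{eq:tau1}\\
|\tau_j|&\le C(t/\sqrt n)^{j}\le C(t^2/n)^{m+1}\le Cn^{-m}/\kappa&&(2m+2\le j\le D).\label{eq:tau2}
\end{align}

Let $H_i$ be the columns of $H$, and put $\Delta_z=\sum_{i\in J}z_iH_iH_i^T$. A monomial $\Delta_z^\alpha$ of degree $j\le D$ in the entries of $\Delta_z$ is a sum, over $(i_1,\dots,i_j)\in J^j$, of $z_{i_1}\cdots z_{i_j}$ times a monomial in $H$. Group these tuples by their pattern $\mathcal P$ of equalities. The law of $H$ is invariant under permutations of the columns in $J$. So, for any bounded function $\chi(H)$ with the same invariance,
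\begin{equation}\label{eq:pattern}
\E[\Delta_z^\alpha\,\chi(H)]=p^{j/2}\sum_{\mathcal P}Q_{\mathcal P}(z)\,\E[\Pi_{\alpha,\mathcal P}(H)\,\chi(H)].
\end{equation}
Here $\Pi_{\alpha,\mathcal P}$ is the monomial of degree $2j$ given by one tuple with pattern $\mathcal P$, and $Q_{\mathcal P}(z)$ is the sum of $p^{-j/2}z_{i_1}\cdots z_{i_j}$ over all such tuples.

By inclusion-exclusion, $Q_{\mathcal P}$ is a linear combination, with bounded coefficients, of products $\tau_{j_1}\tau_{j_2}\cdots$ with $j_1+j_2+\dots=j$. A product whose indices are all at most $2m+1$ takes the same value at $z$ and $z'$. Every other product has a factor covered by Eq.~\eqref{eq:tau2}. With Eq.~\eqref{eq:tau1}, this gives
\begin{equation}\label{eq:Q}
|Q_{\mathcal P}(z)|,\ |Q_{\mathcal P}(z')|\le Cn^{-j/(2m+2)},\qquad|Q_{\mathcal P}(z)-Q_{\mathcal P}(z')|\le Cn^{-m}/\kappa .
\end{equation}

\paragraph{Step 3: Taylor expansion.}
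Put $G_0(H)=H\diag(1+\bar v)H^T$, which is invariant under permutations of the columns in $J$. Then $f_v(G)=\E\,\omega_p(G-G_0(H)-\Delta_z)$, and similarly for $v'$. Expand in $\Delta_z$ up to degree $D-1$.

The entries of $H$ have bounded moments, by Lemma~\ref{lem:stiefel}. As $D$ is even, Eqs.~\eqref{eq:pattern} and \eqref{eq:Q} with $\chi=1$ give $\E\|\Delta_z\|^D\le Cp^{D/2}n^{-\Lambda-1}$. By the integral form of the remainder and Lemma~\ref{lem:score}, the remainder has $L^1(dG)$ norm at most
\[
Cp^{-D/2}\,\E\|\Delta_z\|^D\le Cn^{-\Lambda-1}\le Cn^{-\Lambda}/\kappa .
\]
The two remainders can therefore be absorbed into $\kappa^{-1}h_l$.

For the other terms, apply Eqs.~\eqref{eq:pattern} and \eqref{eq:Q} with $\chi(H)=\partial^\alpha\omega_p(G-G_0(H))$. Take absolute values, and use Lemma~\ref{lem:stiefel} to replace $H$ by an $r\times p$ standard Gaussian matrix $Z$. The difference of the two expansions is then at most
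\begin{equation}\label{eq:mainterm}
\frac{Cn^{-m}}\kappa\sum_{|\alpha|<D}\sum_{\mathcal P}p^{|\alpha|/2}\,\E\big[\,|\Pi_{\alpha,\mathcal P}(Z)|\,|\partial^\alpha\omega_p(G-G_0(Z))|\,\big]=\frac{Cn^{-m}}\kappa\,\bar\zeta(G)f^*(G).
\end{equation}
Here $f^*$ is the density of $G^*=G_0(Z)+W$, with $W$ independent of $Z$, and
\[
\bar\zeta(G)=\E[\zeta\mid G^*=G],\qquad\zeta=\sum_{|\alpha|<D}\sum_{\mathcal P}p^{|\alpha|/2}\,|\Pi_{\alpha,\mathcal P}(Z)|\,\Big|\frac{\partial^\alpha\omega_p}{\omega_p}(W)\Big| .
\]
By Lemma~\ref{lem:score}, $\int\bar\zeta^{2q}f^*\le\E\zeta^{2q}\le C$. By Eq.~\eqref{eq:vbar}, Lemma~\ref{lem:dom} applies to $(\bar v,0)\in\R^{2p}$ and gives $f^*=\varphi\,\omega_{2p}+\beta$. The Cauchy-Schwarz inequality yields
\[
\int(\bar\zeta\varphi)^q\omega_{2p}\le\Big(\int\bar\zeta^{2q}f^*\int\varphi^{2q-1}\omega_{2p}\Big)^{1/2}\le C,\qquad
\int\bar\zeta\,\beta\le\Big(\int\bar\zeta^2f^*\int\beta\Big)^{1/2}\le Cn^{-\Lambda}.
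\]
Taking $g_l=C\bar\zeta\varphi$ and adding $C\bar\zeta\beta$ to $h_l$ proves Eq.~\eqref{eq:swap}, and hence Eq.~\eqref{eq:approx}.

\paragraph{Step 4: finitely many directions.}
Let $\kappa=1$ and $\theta\le1/2$. On $\mathcal A$, let $i$ be the index at which we set $b_i=-\theta$, and put $u=O^Te_i$. Given $a$, the vector $u$ is uniform on the sphere. Let $\mu^u$ be the law of $X_b$ given $\mathcal A$ and $u$. It is exchangeable, and under it Eq.~\eqref{eq:event} holds almost surely for the span of $u$.

Condition on $a$ and $u$, and let $x$ be the first $r$ rows. By Lemma~\ref{lem:stiefel}, the law of $x$ is at most a constant times the law obtained when $H$ is Gaussian. Under the latter law, $xu\sim\Nc(0,(1-\theta)I_r)$, whose density with respect to $\Nc(0,I_r)$ is at most $2^{r/2}$. The component $x(I-uu^T)$ is independent of $xu$ and invariant under rotations of $u^\perp$. Its Gram matrix is covered by Lemma~\ref{lem:dom}, with $N=2p-1$ and with $v$ obtained from $(b,0)$ by deleting the entry $i$.

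Averaging over $a$, we see that the marginal of $\mu^u$ on $r$ rows has a density $\phi^u$ that is the sum of a function with $L^2(\gamma^r)$ norm at most $C$ and a function with $L^1(\gamma^r)$ norm at most $Cn^{-\Lambda}$. Draw $K=n^{2\Lambda}$ independent uniform unit vectors $u_1,\dots,u_K$. A variance bound for the first function and the triangle inequality for the second give
\[
\E\,\Big\|\frac1K\sum_{j=1}^K\phi^{u_j}-\E_u\phi^u\Big\|_{L^1(\gamma^r)}\le CK^{-1/2}+Cn^{-\Lambda}\le Cn^{-\Lambda}.
\]
Fix a realization for which the norm is at most $Cn^{-\Lambda}$. In $\mu$, replace the component $\Pp(\mathcal A)\,\E_u\mu^u$ by $\Pp(\mathcal A)K^{-1}\sum_j\mu^{u_j}$. The change in $\phi$ is absorbed into $h$, so the new law has all the required properties. \qed

\begin{thebibliography}{99}
\bibitem{agm} N.~Alon, O.~Goldreich and Y.~Mansour. Almost $k$-wise independence versus $k$-wise independence. \emph{Information Processing Letters}, 88, 2003.
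\bibitem{alonnussboim} N.~Alon and A.~Nussboim. $k$-wise independent random graphs. In \emph{FOCS}, 2008. arXiv:0804.1268.
\bibitem{alquier} P.~Alquier and B.~Guedj. Simpler PAC-Bayesian bounds for hostile data. \emph{Machine Learning}, 107, 2018. arXiv:1610.07193.
\bibitem{baiyin} Z.~D. Bai and Y.~Q. Yin. Convergence to the semicircle law. \emph{Annals of Probability}, 16, 1988.
\bibitem{bgp} I.~Benjamini, O.~Gurel-Gurevich and R.~Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
\bibitem{bourgain} J.~Bourgain. Walsh subspaces of $L^p$-product spaces. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1979--1980.
\bibitem{bresler} G.~Bresler, P.~Jain, D.~Nagaraj, P.~Netrapalli and X.~Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916, 2020.
\bibitem{davidson} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
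\bibitem{del} P.~Diaconis, M.~L. Eaton and S.~L. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. \emph{Scandinavian Journal of Statistics}, 19, 1992.
\bibitem{dks} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{germain} P.~Germain, F.~Bach, A.~Lacoste and S.~Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. In \emph{NIPS}, 2016.
\bibitem{mcallester} D.~McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37, 1999.
\bibitem{mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics}, 50, 2022.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{odonnellzhao} R.~O'Donnell and Y.~Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569, 2018.
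\bibitem{oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166, 2016.
\bibitem{petreczky} M.~Petreczky, M.~Al Ahdab and J.~Leth. PAC-Bayesian bounds for learning partially observed stochastic linear time-invariant state-space systems with inputs and sub-Gaussian noise. arXiv:2609.08740, 2026.
\bibitem{shalaeva} V.~Shalaeva, A.~Fakhrizadeh Esfahani, P.~Germain and M.~Petreczky. Improved PAC-Bayesian bounds for linear regression. arXiv:1912.03036, 2019.
\bibitem{wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21, 1975.
\bibitem{ziemann} I.~Ziemann, S.~Tu, G.~J. Pappas and N.~Matni. The noise level in linear regression with dependent data. arXiv:2305.11165, 2023.
\end{thebibliography}

\end{document}
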